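# Online Semi-infinite Linear Programming: Optimal Regret via the Entropy of Dual Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online resource allocation with i.i.d. requests and infinitely many packing constraints, all of which must be satisfied. Given its consumption, each reward has a density bounded above and below on an interval starting at zero. No non-degeneracy is assumed. We show that regret against the hindsight optimum is governed by the class of dual price functions. When the distribution is known, a shattering dimension of this class determines the minimax regret up to a factor $O(\log^3T)$. Under metric entropy $\varepsilon^{-p}$, the optimal rate is $T^{p/(p+2)}$. When the distribution is unknown, an algorithm that solves $O(\log T)$ linear programs attains the same rate for $p<2$, but for $p>2$ the optimal exponent rises to $1-1/p$. These results determine the cost of function approximation. If $q$ basis functions approximate the prices within $\eta$, the regret is $\tilde O(q+T\eta^2)$ for a known distribution and $\tilde O(q+T\eta)$ for an unknown one, and neither power of $\eta$ can be improved. For interval booking on an arbitrarily fine calendar, the minimax regret is $\tilde\Theta(T^{1/3})$.

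**Key words:** Semi-infinite Programming, Online Resource Allocation, Minimax Regret, Metric Entropy

## 1. Introduction

This paper asks how much an online decision maker must lose when a linear program has infinitely many constraints and none may be violated. In each of $T$ periods, a request reveals a reward $r_t$ and a consumption $a_t(z)$ of every resource $z$. The decision $x_t$ is immediate and irrevocable. The question arises in several settings.

1. **Reservations.** A request occupies an interval of a calendar or a railway line, and capacity is limited at every point.
2. **Spatial Allocation.** A request loads a region, such as the disc around a transmitter, and the load is limited at every location.
3. **Distributional Constraints.** The accepted requests must be balanced against every Lipschitz test function, as in a transportation-distance constraint.

With $m$ resources and continuous rewards, polylogarithmic regret is attainable, but the constants grow with $m$. General-purpose methods give $O(\sqrt{T\log m})$. Neither bound survives as $m\to\infty$.

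Zong and Jiang (2026) formulate the semi-infinite problem and restrict the dual variable to the cone of $q$ basis functions. They obtain regret $O(q\sqrt T)$, and logarithmic regret under non-degeneracy. Their feasibility guarantee concerns only the $q$ aggregated constraints. For example, take two resources of capacity $T/2$, the single basis vector $(1,1)$, and requests that consume $(1,0)$. Their gradient method accepts every request with positive reward and exceeds the first capacity by $T/2$.

This leaves two questions. What replaces the number of constraints when all constraints are enforced? And what does the error of a function approximation cost?

### 1.1 Main Results and Contributions

A dual measure $\mu$ charges a request $a$ the price $\int a\,d\mu$. Both questions are answered by the complexity of this class of functions of $a$.

1. **A Characterization for Known Distributions.** Let $k_T$ be the largest $k$ such that the prices shatter $k$ columns at margin $\sqrt{k/T}$. For every family of columns containing the all-ones column, the minimax regret lies between $ck_T-C$ and $C(k_T+1)\log^3T$ (Corollary 1). This can be polynomially smaller than the gap between the fluid and hindsight values, so no comparison with the fluid value can prove it.

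2. **An Algorithm for Unknown Distributions.** Re-solving $O(\log T)$ times gives regret $O(T^{p/(p+2)})$ under entropy $\varepsilon^{-p}$ with $p<2$. It gives $\tilde O(T^{1/3})$ for intervals, and $\tilde O(T^{V/(2V+1)})$ for every 0/1 constraint system of VC dimension $V$. To our knowledge, these are the first $o(\sqrt T)$ bounds that enforce an infinite-dimensional family of constraints.

3. **A Polynomial Cost of Learning.** For $p>2$, the optimal exponent is $p/(p+2)$ if the distribution is known and $1-1/p$ if it is not. Correspondingly, an approximation error $\eta$ costs $T\eta^2$ in the first case and essentially $T\eta$ in the second.

**Table 1.** Comparison with prior work. The assumptions on rewards differ across rows.

| | Distribution | Constraints controlled | Regret |
|---|---|---|---|
| Li and Ye (2022) | unknown | all $m$ | $O_m(\log T\log\log T)$ |
| Chen and Wang (2025) | known | all $m$ | $O_m(\log^2T)$ |
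| Agrawal and Devanur (2015) | unknown | all $m$ | $O(\sqrt{T\log m})$ |
| Zong and Jiang (2026) | unknown | $q$ aggregates | $O(q\sqrt T)$; logarithmic if non-degenerate |
| This paper | known | all, infinitely many | $\Theta(T^{p/(p+2)})$ |
| This paper, $p<2$ | unknown | all, infinitely many | $\Theta(T^{p/(p+2)})$ |
| This paper, $p>2$ | unknown | all, infinitely many | $T^{1-1/p+o(1)}$ |

### 1.2 Related Literature

**Online Linear Programming.** Logarithmic regret for continuous rewards goes back to Lueker (1998). Li and Ye (2022) and Bray (2025) treat several resources under non-degeneracy, and Gao et al. (2025) and Lyu (2026) develop first-order methods. Jiang, Ma and Zhang (2025), Chen and Wang (2025) and Zhang (2026) remove non-degeneracy for known distributions. All of these works fix $m$. Chen and Wang are closest in assumptions, and also use empirical processes. Our decomposition of hindsight regret is a block version of the compensated coupling of Vera and Banerjee (2021).

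**Many Constraints.** Agrawal, Wang and Ye (2014), Kesselheim et al. (2014) and Agrawal and Devanur (2015) establish the logarithmic dependence on $m$ for arbitrary rewards. Their guarantees do not go below $\sqrt T$.

**Nonparametric Estimation.** Entropy determines minimax rates in estimation (Yang and Barron 1999), and least squares can miss these rates when $p>2$ (Birgé and Massart 1993). Kur, Putterman and Rakhlin (2023) show that its *variance* still has the minimax order. They combine a net with concentration of measure, and use Brouwer's theorem to find an unbiased instance. We borrow these ideas for Theorem 1. In our problem the loss is piecewise linear, its mean is flat at high prices, and the posted price changes the program whose dual it must predict. Our lower bounds adapt martingale duality (Brown, Smith and Sun 2010) and Poisson moment matching (Wu and Yang 2016).

## 2. Problem Formulation

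Let $Z$ be a compact metric space of constraints. Finite sets of any size are included. The hindsight problem is

$$
R_T^*=\max_{x\in[0,1]^T}\Big\{\sum_t r_tx_t:\ \sum_t a_t(z)x_t\le T\,d(z)\ \text{ for all }z\in Z\Big\}.\tag{1}
$$

The continuous function $d$ and the horizon $T\ge2$ are known. The columns $a_t$ belong to a known Borel family $\mathcal A$ of continuous functions $Z\to[0,1]$. The pairs $(r_t,a_t)$ are i.i.d. with law $\mathcal P$.

### 2.1 Assumptions

**Assumption 1.** There are known constants $\underline d>0$ and $0<\lambda\le1\le\Lambda$ such that:

1. (**Capacity**) $d(z)\ge\underline d$ for all $z$.
2. (**Reward Density**) Given $a$, the reward has a density that lies in $[\lambda,\Lambda]$ on an interval $[0,\bar r(a)]\subseteq[0,1]$ and vanishes elsewhere.

The law of $a$ is arbitrary, any set of constraints may bind, and the dual solution need not be unique. Some condition like part 2 is necessary. With one resource and rewards bounded away from zero, regret can already be of order $T^{1/4}$ (Zhang 2026).

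The constants $c,C$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\underline d,\lambda,\Lambda$ unless stated otherwise. A tilde hides powers of $\log T$. Minimizers and fixed points are selected measurably.

### 2.2 Performance Measure

A policy chooses $x_t\in[0,1]$ after seeing the first $t$ requests. It must satisfy every constraint of (1) on every sample path. Its regret is $\mathrm{Reg}_T=\mathbb E[R_T^*-\sum_tr_tx_t]$. The minimax regrets for known and unknown distributions are

$$
\mathrm{Reg}^{\rm kn}_T(\mathcal A)=\sup_{d,\mathcal P}\ \inf_{\text{policies}}\mathrm{Reg}_T,\qquad
\mathrm{Reg}^{\rm un}_T(\mathcal A)=\sup_d\ \inf_{\text{policies}}\ \sup_{\mathcal P}\mathrm{Reg}_T ,
$$

where $d$ and $\mathcal P$ satisfy Assumption 1.

## 3. A Penalized Formulation via Price Functions

Let $M=2/\underline d$, and let $\mathcal M$ be the set of non-negative measures on $Z$ of mass at most $M$. The *price class* is

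$$
\mathcal F=\{f_\mu:\mu\in\mathcal M\},\qquad f_\mu(a)=\langle\mu,a\rangle=\int a\,d\mu .
$$

**Definition 1.** The *entropy* $H(\varepsilon)$ is the least number such that, on every set of at most $T^5$ columns, $\mathcal F$ contains a sup-norm $\varepsilon$-net of size at most $e^{H(\varepsilon)}$.

The class *$\gamma$-shatters* $a^1,\dots,a^k$ if there are levels $s_j$ such that, for each $\sigma\in\{\pm1\}^k$, some $f\in\mathcal F$ has $\sigma_j(f(a^j)-s_j)\ge\gamma$ for all $j$. The largest such $k$ is $\mathrm{fat}(\gamma)$.

For a remaining budget $b$, possibly negative in places, and a set $S$ of requests, define

$$
W(b;S)=\min_{\mu\in\mathcal M}\Big\{\langle\mu,b\rangle+\sum_{i\in S}(r_i-f_\mu(a_i))^+\Big\}.\tag{2}
$$

Weak duality gives $W(Td;[T])\ge R_T^*$. Also, $-W(b;\emptyset)$ is $M$ times the largest deficit in $b$.

We first design *virtual rules*, which choose $y_t\in\{0,1\}$ online, possibly at random, and may exceed capacity. Write $\mathrm{viol}(y)=\max_z(\sum_ta_t(z)y_t-Td(z))^+$. A virtual rule is *$B$-accurate* if, with probability $1-O(1/T)$,

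$$
R_T^*-\sum_tr_ty_t+M\,\mathrm{viol}(y)\le B.\tag{3}
$$

**Lemma 1.** Given a $B$-accurate rule, set $x_t=(1-B/T)^+y_t$ when this fits in the real remaining capacity, and $x_t=0$ otherwise. This policy is feasible and has regret at most $2B+C$.

**Lemma 2.** Suppose that every distribution satisfying Assumption 1 and supported on at most $T^5$ columns has a $B$-accurate rule. Then every distribution satisfying Assumption 1 has one. If a single rule serves all the former distributions, it also serves all the latter.

We may therefore analyze both algorithms for distributions with at most $T^5$ columns, and take nets on that support. All proofs are in the appendices.

## 4. A Fixed-Point Algorithm for Known Distributions

In infinite dimension, the hindsight price can be far from the fluid price. Sampling noise in many directions uses up capacity and shifts prices systematically. We show that the hindsight price is nevertheless close to its own mean. Algorithm 1 posts a price that predicts the hindsight price *resulting from posting it*. Define

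$$
K_n=\inf_{1/T\le\varepsilon\le1}\{n\varepsilon^2+H(\varepsilon)\}+\log T .
$$

**Algorithm 1 (Self-consistent prices).** Start with $b=Td$. While $s\ge2$ requests remain:

1. Let $I$ be the next $n=\lfloor s/2\rfloor$ periods and $J$ the other remaining periods. Choose $\varepsilon$ attaining $K_n$ within a factor 2, and an $\varepsilon$-net $\mathcal N\subseteq\mathcal F$ of size at most $e^{H(\varepsilon)}$.
2. For a probability vector $w$ on $\mathcal N$, put $\theta_w=\sum_gw_g\,g+4\varepsilon$. For a simulated sample on $I\cup J$, let $\tilde\mu$ attain
$$W\Big(b-\sum_{i\in I}a_i\mathbf 1\{r_i>\theta_w(a_i)\};\,J\Big).$$
Let $\Xi(w)$ be the law of the net point nearest to $f_{\tilde\mu}$.
3. Find $w$ with $\Xi(w)=w$. For $t\in I$, set $y_t=\mathbf 1\{r_t>\theta_w(a_t)\}$ and subtract $a_ty_t$ from $b$.

Reject the last request.

**Theorem 1.** Under Assumption 1, Algorithm 1 with Lemmas 1 and 2 gives

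$$
\mathrm{Reg}^{\rm kn}_T(\mathcal A)\lesssim\sum_{0\le j\le\log_2T}K_{2^j}.
$$

The bound uses entropy at one scale per block and contains no entropy integral. We do not claim that Algorithm 1 is computationally efficient. Its role is to bound the regret of the optimal online policy.

## 5. A Dual-based Algorithm for Unknown Distributions

Without $\mathcal P$, we price with an empirical dual solution and add a small margin. Define

$$
\Gamma_n=\inf_{1/T\le\alpha\le\varepsilon\le1}\Big\{n\varepsilon^2+H(\varepsilon)+n\alpha+\sqrt n\int_\alpha^\varepsilon\sqrt{H(u)}\,du\Big\}+\log T,
$$

and let $(\alpha_n,\varepsilon_n)$ attain it within a factor 2. The constant $\delta_0\in(0,1/2]$ below is fixed in the proof.

**Algorithm 2 (Re-solving with a margin).** Start with $b=Td$. When $t$ requests have been seen and $s=T-t>0$ remain, put $n=\lfloor\delta_0\min(t,s)\rfloor$.

1. If $n=0$, reject one request.
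2. Otherwise, let $\hat\mu$ attain $W(\frac ns b;S)$, where $S$ consists of the last $n$ requests. Put $\theta=f_{\hat\mu}+2\varepsilon_n$. For each of the next $n$ requests, set $y_i=\mathbf 1\{r_i>\theta(a_i)\}$ and subtract $a_iy_i$ from $b$.

**Theorem 2.** Under Assumption 1, Algorithm 2 solves $O(\log T)$ programs of the form (2). With Lemma 1, it gives

$$
\mathrm{Reg}^{\rm un}_T(\mathcal A)\lesssim\sum_{0\le j\le\log_2T}\Gamma_{2^j}.
$$

The algorithm needs an upper bound on $H$, but no net or basis.

## 6. Lower Bounds

In this section $\underline d\le1/4$. In all hard instances the rewards are uniform on $[0,1]$ and independent of the columns. We write $\mathbf 1$ for the all-ones column.

### 6.1 Known Distributions

**Theorem 3.** Suppose $\mathbf 1\in\mathcal A$ and $12\le k\le\min\{\mathrm{fat}(\gamma),\gamma^2T/C\}$. Then

$$\mathrm{Reg}^{\rm kn}_T(\mathcal A)\ge ck\log(\gamma^2T/k).$$

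The column $\mathbf 1$ lets us make every constraint bind while keeping $d\ge\underline d$.

### 6.2 Unknown Distributions

The shift of the hindsight price depends on how often rare request types repeat over the full horizon. A sample of size $T^{1-\delta}$ cannot predict this.

**Theorem 4.** Fix $\delta\in(0,1/4)$. For all large $T$ and all $\eta\in[T^{-1/2+\delta},T^{-\delta}]$, there is a family $\mathcal A$ whose prices lie within sup-distance $M\eta$ of a two-dimensional linear space, and for which

$$
\mathrm{Reg}^{\rm kn}_T(\mathcal A)\asymp T\eta^2,\qquad \mathrm{Reg}^{\rm un}_T(\mathcal A)\gtrsim T^{1-\delta}\eta .
$$

The constants may depend on $\delta$.

The proof also exhibits instances of this family whose fluid value exceeds $\mathbb ER_T^*$ by order $T\eta$, far more than the regret $T\eta^2$.

## 7. Putting the Bounds Together

Lower bounds in this section again take $\underline d\le1/4$.

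**Corollary 1 (Characterization).** Let $k_T$ be the largest $k$ with $\mathrm{fat}(\sqrt{k/T})\ge k$, or zero if there is none. For every family containing $\mathbf 1$,

$$
ck_T-C\le\mathrm{Reg}^{\rm kn}_T(\mathcal A)\le C(k_T+1)\log^3T .
$$

For the next result, the *Hölder family* with parameters $D\ge1$ and $s\in(0,1]$ has one constraint for each $z:[0,1]^D\to[0,1]$ with $|z(u)-z(v)|\le\|u-v\|_\infty^s$. Its columns are $\mathbf 1$ and the evaluations $a_u(z)=z(u)$.

**Corollary 2 (Phase Transition).** If $H(\varepsilon)\le A\varepsilon^{-p}$, then, with constants depending also on $A$ and $p$,

$$
\mathrm{Reg}^{\rm kn}_T\lesssim T^{p/(p+2)},\qquad
\mathrm{Reg}^{\rm un}_T\lesssim\begin{cases}T^{p/(p+2)},&p<2,\\ \sqrt T\log T,&p=2,\\ T^{1-1/p},&p>2.\end{cases}
$$

The Hölder family satisfies the hypothesis with $p=D/s$ and has $\mathrm{Reg}^{\rm kn}_T=\Omega(T^{p/(p+2)})$. If $p>2$, it also has $\mathrm{Reg}^{\rm un}_T=\Omega(T^{1-1/p-\delta})$ for every $\delta>0$. These constants may depend on $D,s,\delta$.

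**Corollary 3 (Function Approximation).** If every price is within sup-distance $\eta$ of a fixed $q$-dimensional space of functions on $\mathcal A$, with $q\ge1$, then

$$
\mathrm{Reg}^{\rm kn}_T\lesssim q\log^2T+T\eta^2,\qquad \mathrm{Reg}^{\rm un}_T\lesssim q\log^2T+T\eta .
$$

Basis measures $\phi_1,\dots,\phi_q$, as used by Zong and Jiang, give the space spanned by the functions $a\mapsto\langle\phi_i,a\rangle$. Theorem 4 shows that both powers of $\eta$ are optimal.

**Corollary 4 (Combinatorial Constraints).**

1. For interval requests on $Z=\{1,\dots,m\}$, $\mathrm{Reg}^{\rm un}_T\lesssim T^{1/3}\log^{2/3}T$ for every $m$. If $m\ge T^{1/3}$, then $\mathrm{Reg}^{\rm kn}_T\ge cT^{1/3}-C$.
2. If the columns are 0/1-valued and the sets $\{a:a(z)=1\}$, $z\in Z$, have VC dimension $V\ge1$, then $\mathrm{Reg}^{\rm un}_T=\tilde O_V(T^{V/(2V+1)})$.

## 8. Conclusion

For continuous rewards, the entropy of the dual prices takes over the role of the number of constraints. The known-distribution regret follows the nonparametric estimation rate. Learning preserves this rate for $p<2$ and can change its exponent for $p>2$. Our results concern i.i.d. packing problems, and for unknown distributions they are sharp over entropy classes rather than for each individual family. Random-order arrivals and an efficient version of Algorithm 1 remain open.

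## Appendix A. Auxiliary Results

We use the following published facts.

- **(F1) Bernstein's inequality.** For independent $X_i$ with $|X_i|\le C$, with probability at least $1-2e^{-u}$,
$$\Big|\sum_i(X_i-\mathbb EX_i)\Big|\lesssim\Big(u\sum_i\mathbb EX_i^2\Big)^{1/2}+u.$$
In particular, a sum of non-negative terms is within a factor 2 of its mean, up to $O(u)$.
- **(F2) Marton (1996).** Two events of probability at least $e^{-u}$ in a product of $s$ probability spaces contain points that differ in at most $\sqrt{2su}$ coordinates.
- **(F3) Anthony and Bartlett (1999, Theorem 12.8),** applied to $T^5$ points. For $1/T\le\varepsilon\le1$, $H(\varepsilon)\lesssim(1+\mathrm{fat}(\varepsilon/8))\log^2T$.
- **(F4) Pajor (1985) and Kleitman (1966).** A set $U\subseteq\{\pm1\}^k$ shatters at least $|U|$ subsets of $[k]$. Two downward-closed families $\mathcal D,\mathcal D'$ of subsets of $[k]$ satisfy $|\mathcal D\cap\mathcal D'|\ge2^{-k}|\mathcal D||\mathcal D'|$.

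For a reward $r$, let $\beta(u,v)=|r-u|\,\mathbf 1\{r\text{ lies strictly between }u\text{ and }v\}$. This is the loss, measured at price $u$, from deciding with threshold $v$:

$$
(r-u)^+-\mathbf 1\{r>v\}(r-u)=\beta(u,v)\qquad\text{if }r\ne v.\tag{4}
$$

A reward almost surely differs from a price posted before it arrives. Put $D(u,v)=\mathbb E[\beta(u,v)\mid a]$. For functions $f,g$, write $\beta_i(f,g)$ for $\beta(f(a_i),g(a_i))$ at reward $r_i$, and put $\bar D(f,g)=\mathbb E\,D(f(a),g(a))$.

**Lemma 3.** Fix $a$ and write $\bar r=\bar r(a)$. For arguments in $[0,M+5]$:

(i) $D(u,v)$ is convex in $u$, and
$$D(u,v)\asymp(u-v)^+(\min(u,\bar r)-v)^++\big((\min(v,\bar r)-u)^+\big)^2 .$$

(ii) $D(u',v)\le2D(u,v)+\Lambda(u-u')^2$.

(iii) $D(u,v+h)\lesssim D(u,v)+h^2$ for $h\ge0$.

(iv) Both $\mathbf 1\{r>v\}(u-v)$ and $(r-u)^+-(r-v)^+$ have conditional second moment $O(D(u,v))$.

*Proof.* Convexity follows from (4). Integrating $|r-u|$ over the part of $[0,\bar r]$ between $u$ and $v$ gives the formula in (i).

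The function $D(\cdot,v)$ is non-negative on $\mathbb R$ and has a $\Lambda$-Lipschitz derivative. Hence $(\partial_uD)^2\le2\Lambda D$, and Taylor's formula gives (ii).

Replacing $v$ by $v+h$ does not increase the first term in (i). It increases the square root of the second by at most $h$. This proves (iii).

The first variable in (iv) has second moment at most $\min\{1,\Lambda(\bar r-v)^+\}(u-v)^2$, which is $O(D(u,v))$ by (i). By (4), the second variable is $\beta(u,v)$ minus the first, and $\beta^2\lesssim\beta$. ∎

**Lemma 4.** Let $\mu'$ minimize $A(\mu)=\ell(\mu)+\sum_{i\in S}(r_i-f_\mu(a_i))^+$ over $\mathcal M$, where $\ell$ is affine. Then for all $\mu\in\mathcal M$,

$$A(\mu)-A(\mu')\ge\sum_{i\in S}\beta_i(f_\mu,f_{\mu'}).$$

*Proof.* The directional derivative of $A$ at $\mu'$ towards $\mu$ is non-negative. The increment of the $i$th summand exceeds its directional derivative by exactly $\beta_i(f_\mu,f_{\mu'})$. This includes the case $r_i=f_{\mu'}(a_i)$, where the summand is linear on the segment. ∎

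**Lemma 5.** Take $n\le T$ i.i.d. requests, $1/T\le\varepsilon\le1$, an $\varepsilon$-net $\mathcal N\subseteq\mathcal F$ of size at most $e^{H(\varepsilon)}$, and a fixed $\theta$ with values in $[0,M+4]$. Put $K=n\varepsilon^2+H(\varepsilon)+\log T$. Let $U(f)$ and $U'(f)$ be the deviations from their means of

$$
\sum_i\mathbf 1\{r_i>\theta(a_i)\}(f-\theta)(a_i)\quad\text{and}\quad\sum_i\big[(r_i-f(a_i))^+-(r_i-\theta(a_i))^+\big].
$$

With probability at least $1-T^{-4}$, the following hold for all $f,f'\in\mathcal F$ and $g\in\mathcal N$:

(a) $\sum_i\beta_i(f,\theta)\lesssim n\bar D(f,\theta)+K$.

(b) $n\bar D(f,f'+2\varepsilon)\lesssim\sum_i\beta_i(f,f')+K$.

(c) $|U(g)|+|U'(g)|\lesssim\sqrt{nK\bar D(g,\theta)}+K$.

(d) If $\varepsilon=\varepsilon_n$, then
$$|U(f)|\lesssim\sqrt{nK\bar D(f,\theta)}+\Gamma_n,\qquad |U'(f)-U'(f')|\lesssim\sqrt{nK\bar D(f,f'+2\varepsilon)}+\Gamma_n .$$

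*Proof.* We use (F1) with $u=C(H(\varepsilon)+\log T)$ and a union bound over net points or pairs of net points. In (a), (b) and (d), let $g,g'$ be net points within $\varepsilon$ of $f,f'$.

(a) By convexity, $\beta_i(f,\theta)\le\beta_i(g+\varepsilon,\theta)+\beta_i((g-\varepsilon)^+,\theta)$. Apply (F1) and Lemma 3(ii).

(b) Suppressing the argument $a$, we have

$$
\beta(f,f')\ge\chi:=(g-\varepsilon-r)^+\mathbf 1\{r>g'+\varepsilon\}+(r-g-\varepsilon)^+\mathbf 1\{r<g'-\varepsilon\}.
$$

If $g\ge g'+2\varepsilon$, then $\mathbb E[\chi\mid a]=D(g-\varepsilon,g'+\varepsilon)$. If $g\le g'-2\varepsilon$, it equals $D(g+\varepsilon,g'-\varepsilon)$. Since $f'+2\varepsilon\in[g'+\varepsilon,g'+3\varepsilon]$, Lemma 3(ii) and (iii) give, in both cases,

$$D(f,f'+2\varepsilon)\lesssim\mathbb E[\chi\mid a]+\varepsilon^2.$$

In the remaining case $|f-f'-2\varepsilon|\le6\varepsilon$, so the same bound holds. Apply (F1) to $\chi$, which depends only on $(g,g')$.

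(c) This is (F1) with Lemma 3(iv).

(d) The summands of $U$ and $U'$ are 1-Lipschitz in $f(a_i)$. Chain from $g$ towards $f$ through nets of radii $\rho_j=2^{-j}\varepsilon$, for those $j\ge1$ with $\rho_j\ge2\alpha_n$. By Hoeffding's inequality and a union bound, every link at level $j$ contributes $O(\rho_j\sqrt{n(H(\rho_j)+\log T)})$. The remainder contributes $O(n\alpha_n)$. Summing gives

$$|U(f)-U(g)|+|U'(f)-U'(g)|\lesssim\Gamma_n.$$

The first claim follows from (c) and Lemma 3(ii). For the second, Lemma 3(iv) shows that $(r-g)^+-(r-g')^+$ has second moment $O(\bar D(f,f'+2\varepsilon)+\varepsilon^2)$. Apply (F1) to it. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Lemma 1

Feasibility holds by construction, and we may assume $B<T$. Let $v=\mathrm{viol}(y)$. The vector $y/(1+v/(T\underline d))$ is feasible for (1), so $\sum_tr_ty_t\le R_T^*+v/\underline d$. On the event (3), this gives $v\le B\underline d$. Hence $(1-B/T)y$ is feasible. Since the columns are non-negative, no request is blocked on this event, and the reward is at least $R_T^*-2B$. The complementary event costs at most $T\cdot O(1/T)$. ∎

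### B.2 Proof of Lemma 2

Draw a pool of $N=T^5$ i.i.d. requests $\zeta_1,\dots,\zeta_N$ from $\mathcal P$. Let $\hat{\mathcal P}$ choose a uniform column of the pool and draw a fresh reward from its conditional law. Feed the rule for $\hat{\mathcal P}$ the requests $\xi_t=\zeta_{i_t}$, with indices sampled without replacement.

Given the pool's columns, this input is within total variation $T^2/N$ of an i.i.d. sample from $\hat{\mathcal P}$. So (3) has probability $1-O(1/T)$ under the resulting law $Q$ of $(\xi,y)$. Under $Q$, the requests are exactly i.i.d. from $\mathcal P$. If the rule does not depend on $\hat{\mathcal P}$, we are done.

Otherwise, define a new rule that draws $y_t$ from $Q(\cdot\mid\xi_{\le t},y_{<t})$, and let $Q'$ be its law on i.i.d. input. The chain rule gives

$$\mathrm{KL}(Q\|Q')=\sum_tI(\xi_t;\xi_{<t},y_{<t}),$$

where $I$ denotes mutual information under $Q$. Given $(i_{<t},\xi_{<t})$, the unused pool members are i.i.d. from $\mathcal P$. Their conditional mutual informations with the binary string $y_{<t}$ therefore sum to at most $T$. Since $i_t$ is uniform among them, each summand above is at most $T/(N-T)$. By Pinsker's inequality, $Q$ and $Q'$ differ by $O(T^{-3/2})$ in total variation. ∎

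## Appendix C. Proof of Theorem 1

We may assume $T^2\ge2M$. Under $\theta_w$ and $\theta_{w'}$, the simulated decisions differ with probability at most $n\Lambda\|\theta_w-\theta_{w'}\|_\infty$. Thus $\Xi$ is continuous, and Brouwer's theorem supplies the fixed point.

**Step 1: The loss of a block.** Condition on the past, and let $\theta=\theta_w$ be the posted price. For the remaining sample $S=(\xi_i)_{i\in I\cup J}$, let $\mu_S$ be the minimizer $\tilde\mu$ of the algorithm and put $f_S=f_{\mu_S}$. The net point nearest to $f_S$ has law $w$. Using $\mu_S$ as a candidate in $W(b;I\cup J)$, and applying (4), gives

$$
W(b;I\cup J)-\sum_{I}r_iy_i-W\Big(b-\sum_Ia_iy_i;J\Big)\le\sum_I\beta_i(f_S,\theta).\tag{5}
$$

The left sides telescope, and the last rejection costs at most 1. So the left side of (3) is at most one plus the sum of (5) over blocks. It suffices to bound (5) by $O(K)$ with probability $1-2T^{-3}$, where $K=n\varepsilon^2+H(\varepsilon)+\log T$.

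**Step 2: Likely net points.** Let $\mathcal G$ be the event that Lemma 5(a)–(c) hold on both $I$ and $J$. For $g\in\mathcal N$, let $E_g$ be the part of $\mathcal G$ on which $g$ is the net point nearest to $f_S$. Call $g$ *likely* if $\mathbb P(E_g)\ge e^{-H(\varepsilon)}T^{-3}$. With probability at least $1-2T^{-3}$, the sample lies in $E_g$ for a likely $g$. Put

$$X=\max_{g\text{ likely}}\bar D(g,\theta).$$

**Step 3: Any two likely points are close.** Define

$$
L_S(f)=-\sum_I\mathbf 1\{r_i>\theta(a_i)\}(f-\theta)(a_i)+\sum_J\big[(r_i-f(a_i))^+-(r_i-\theta(a_i))^+\big].
$$

The measure $\mu_S$ minimizes $\langle\mu,b\rangle+L_S(f_\mu)$, because this differs from its defining objective by a constant.

Let $g,g'$ be likely. By (F2), there are samples $S\in E_g$ and $S'\in E_{g'}$ that differ in $O(\sqrt{nK})$ positions. Add Lemma 4 for $S'$ to the optimality inequality for $S$. The budget terms cancel, leaving

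$$
\sum_{i\in J}\beta'_i(f_S,f_{S'})\le[L_{S'}(f_S)-L_S(f_S)]+[L_S(f_{S'})-L_{S'}(f_{S'})],\tag{6}
$$

where $\beta_i'$ is evaluated on $S'$.

Only the differing positions contribute to the right side. Replacing $f_S,f_{S'}$ there by $g,g'$ therefore costs $O(\varepsilon\sqrt{nK})=O(K)$. This is the step that avoids an entropy integral. After the replacement, each bracket is a difference of two deviations from the same mean. By Lemma 5(c), the right side of (6) is thus $O(K+\sqrt{nKX})$.

Apply Lemma 5(b) to the left side. Since $g'+3\varepsilon\in[f_{S'}+2\varepsilon,f_{S'}+4\varepsilon]$, Lemma 3(ii) and (iii) give

$$
n\bar D(g,g'+3\varepsilon)\lesssim K+\sqrt{nKX}\qquad\text{for all likely }g,g'.\tag{7}
$$

**Step 4: Using the fixed point.** Let $\mathbb E'$ average over likely $g'$ with weights proportional to $w$, and put $\bar g=\mathbb E'g'$. The unlikely points have total weight at most $2T^{-3}$, and $2MT^{-3}\le\varepsilon$. Hence

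$$\bar g+3\varepsilon\le\theta\le\bar g+5\varepsilon.$$

Fix a likely $g$ and a column $a$. We bound the two terms of $D(g,\theta)$ in Lemma 3(i).

The first term is a product of two non-negative, non-increasing convex functions of $\theta$. It is therefore convex and non-increasing in $\theta$, and is at most $C\,\mathbb E'D(g,g'+3\varepsilon)$.

The second term is at most a constant times

$$
\big((\min(\bar g,\bar r)-g-3\varepsilon)^+\big)^2+\varepsilon^2\lesssim D(\bar g,g+3\varepsilon)+\varepsilon^2\le\mathbb E'D(g',g+3\varepsilon)+\varepsilon^2 .
$$

Here we used the formula and then the convexity in Lemma 3(i).

Average over $a$ and use (7) in both orders. This gives $nX\lesssim K+\sqrt{nKX}$, so $nX\lesssim K$. On each likely $E_g$, Lemmas 5(a) and 3(ii) now bound (5) by $O(K)=O(K_n)$.

Each dyadic range contains $O(1)$ block lengths. Moreover, $K_n$ is non-decreasing and $K_{2n}\le2K_n$. So the rule is $C\sum_jK_{2^j}$-accurate, and Lemmas 1 and 2 finish the proof. ∎

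## Appendix D. Proof of Theorem 2

Let $\varphi(\mu)=\mathbb E(r-f_\mu(a))^+$. Let $\mu^*$ minimize $\langle\mu,d\rangle+\varphi(\mu)$ over $\mathcal M$, and put $f^*=f_{\mu^*}$. For budget $b$ and $s$ remaining periods, define

$$
G_{s,b}(\mu)=\langle\mu,b\rangle+s\varphi(\mu)-\min_{\nu\in\mathcal M}\{\langle\nu,b\rangle+s\varphi(\nu)\},\qquad\Psi=G_{s,b}(\mu^*)\ge0 .
$$

Initially $\Psi=0$. At the end, $\Psi_{\rm end}=\langle\mu^*,b\rangle+M\,\mathrm{viol}(y)$. Weak duality at $\mu^*$ gives

$$
R_T^*-\sum_tr_ty_t+M\,\mathrm{viol}(y)\le\Psi_{\rm end}+\sum_te_t,\tag{8}
$$

where $e_t=(r_t-f^*(a_t))^+-y_t(r_t-f^*(a_t))\ge0$.

**Step 1: The training sample.** Consider a block of length $n\ge1$, and write $G=G_{s,b}$. The schedule is deterministic, so the last $n$ requests form an i.i.d. sample. Lemma 5(b) and the second bound in Lemma 5(d) involve neither $b$ nor $\theta$. They therefore apply even though $b$ depends on this sample. With Lemma 4, they give, for all $\mu$,

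$$
\frac nsG(\mu)\ge\frac ns\big(G(\mu)-G(\hat\mu)\big)\ge\sum_i\beta_i(f_\mu,f_{\hat\mu})-|U'(f_\mu)-U'(f_{\hat\mu})|\ge c_0n\bar D(f_\mu,\theta)-C\Gamma_n .
$$

The constant $c_0\in(0,1]$ does not depend on $\delta_0$. Set $\delta_0=c_0/2$. Since $G\ge0$ and $n\le\delta_0s$,

$$
G(\mu)\ge2n\bar D(f_\mu,\theta)-C\Gamma_n.\tag{9}
$$

**Step 2: The block.** Condition on the past, and let $U$ now refer to the requests in the block. By (4),

$$\varphi(\mu)=\mathbb E(r-\theta)^+-\mathbb E[\mathbf 1\{r>\theta\}(f_\mu-\theta)]+\bar D(f_\mu,\theta).$$

So, up to a constant in $\mu$, the function $G$ after the block is $G(\mu)-n\bar D(f_\mu,\theta)-U(f_\mu)$. Lemma 5(d) gives $|U(f)|\le\frac n2\bar D(f,\theta)+C\Gamma_n$ for all $f$. With (9), the change in $\Psi$ satisfies

$$
\Delta\Psi=\max_\mu\{n\bar D(f_\mu,\theta)+U(f_\mu)-G(\mu)\}-n\bar D(f^*,\theta)-U(f^*)\le C\Gamma_n-\tfrac n2\bar D(f^*,\theta).
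$$

By (4) and (F1), the block has $\sum e_t\le2n\bar D(f^*,\theta)+C\log T$. Therefore, with probability $1-O(T^{-4})$,

$$\Delta\Psi+\tfrac14\sum e_t\lesssim\Gamma_n.$$

**Step 3: Summation.** There are $O(1)$ steps with $n=0$, and each adds at most 1 to $\Psi$ and to $\sum e_t$. A block with length in $[2^j,2^{j+1})$ starts within $2^{j+1}/\delta_0$ periods of an end of the horizon, so there are $O(1)$ such blocks. Also, $\Gamma_n$ is non-decreasing and $\Gamma_{2n}\le2\Gamma_n$. Summing over blocks and using $\Psi_{\rm end}\ge0$ bounds (8) by $C\sum_j\Gamma_{2^j}$. Lemmas 1 and 2 finish the proof. ∎

## Appendix E. Proofs of Section 6

### E.1 Proof of Theorem 3

**Step 1: A cube of measures with equal mass.** Let $a^1,\dots,a^k$ be $\gamma$-shattered with levels $s_j$. The compact convex set of price vectors on these columns contains $\prod_j[s_j-\gamma,s_j+\gamma]$. Otherwise, the sign pattern of a separating hyperplane would contradict shattering.

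Choose a measure for each vertex of this cube, and let $m_0$ be a median of their masses. At least half of the vertices have mass at least $m_0$, and at least half have mass at most $m_0$. By (F4), at least $2^{k-2}$ index sets are shattered by both groups. At most $2^ke^{-k/8}<2^{k-2}$ index sets have size below $k/4$. So both groups shatter a common set of size $k'\ge k/4$, which we relabel as $[k']$. On this set, convex combinations realize the whole cube with mass exactly $m_0$.

Divide all measures and levels by $2M$, and put $\gamma'=\gamma/(2M)$ and $a^0=\mathbf 1$. For each $Y\in[-\gamma',\gamma']^{k'}$ we now have a non-negative measure that prices $a^j$ at $s_j+Y_j$ and prices $a^0$ at a constant $s_0$. All these prices lie in $[0,1/2]$.

Let $a^0$ have probability $\omega_0=1/2$, and let each other $a^j$ have probability $\omega_j=\omega=1/(2k')$. Set

$$
d=\sum_{j=0}^{k'}\omega_j(1-s_j)a^j\ge\tfrac14,\qquad F=T\sum_{j=0}^{k'}\omega_j\frac{1-s_j^2}2 .
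$$

**Step 2: The hindsight value.** Put $n_j=T\omega_j\ge1$. It is feasible to accept the best type-$j$ requests up to the fractional quota $Q_j=n_j(1-s_j)$. This earns $\int_0^1\min(Q_j,N_j(u))\,du$, where $N_j(u)$ counts type-$j$ rewards above $u$.

The centered count $\tilde N_j(u)$ has variance at most $n_j$ and fourth moment at most $4n_j^2$. With $\tau=|Q_j-\mathbb EN_j(u)|=n_j|u-s_j|$,

$$
\min(Q_j,\mathbb EN_j)-\mathbb E\min(Q_j,N_j)\le\mathbb E(|\tilde N_j|-\tau)^+\le\min\{\sqrt{n_j},\,4n_j^2/\tau^3\}.
$$

The right side integrates over $u$ to $O(1)$. Also, $\int_0^1\min(Q_j,\mathbb EN_j)\,du=n_j(1-s_j^2)/2$. Hence $\mathbb ER_T^*\ge F-Ck$.

**Step 3: The online value.** Put $\kappa=1/40$ and $t_*=\lceil1/(\omega\gamma'^2)\rceil$. Let $h_t=\kappa/(\omega(T-t))$ if $T-t>t_*$, and $h_t=0$ otherwise. Let $j_t$ be the type of request $t$. Set $Y_{0,t}=0$. For $j\ge1$, define martingales started at zero by

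$$
Y_{j,t}-Y_{j,t-1}=h_t\,\mathbf 1\{|Y_{j,t-1}|\le\gamma'/2\}\big(\mathbf 1\{j_t=j,\ r_t>u\}-\omega(1-u)\big),\qquad u=s_j+Y_{j,t-1}.
$$

Since $h_t\le\kappa\gamma'^2$, these martingales stay in $[-\gamma',\gamma']$. Moreover,

$$\mathbb EY_{j,t}^2\le\omega\sum_{i\le t}h_i^2\le\kappa^2\gamma'^2.$$

Consequently $|Y_{j,t}|\le\gamma'/2$ with probability at least $1/2$, and $\sum_t\mathbb EY_{j,t-1}^2\le\kappa\sum_th_t$.

Apply weak duality with the measure corresponding to $(Y_{j,T})_j$. Since $x_t$ and $j_t$ are known at time $t$, the martingale property lets us replace $Y_{j_t,T}$ by $Y_{j_t,t}$ in the term multiplying $x_t$. Every feasible policy therefore satisfies

$$
\mathbb E\sum_tr_tx_t\le T\sum_j\omega_j(1-s_j)s_j+\sum_t\mathbb E(r_t-s_{j_t}-Y_{j_t,t})^+.\tag{10}
$$

For $|\Delta|\le h$,

$$(r-u-\Delta)^+\le(r-u)^+-\Delta\mathbf 1\{r>u\}+h\mathbf 1\{|r-u|\le h\}.$$

If $j_t=j\ge1$, $|Y_{j,t-1}|\le\gamma'/2$ and $r_t>u$, the martingale increment is at least $h_t/2$. Since $u\le1/2$, the $t$th expectation in (10), conditional on $j_t=j$, is at most

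$$\tfrac12(1-s_j)^2+\tfrac12\mathbb EY_{j,t-1}^2-\tfrac18h_t+2h_t^2.$$

Sum over $j$ and $t$, using $h_t\le\kappa$ and $\kappa/2-1/8+2\kappa=-1/16$. The online value is at most

$$
F-\frac{k'\omega}{16}\sum_th_t\le F-\frac{k'\kappa}{16}\log\frac T{t_*+1}.
$$

Since $t_*\lesssim k/\gamma^2$, this loss dominates the term $Ck$ of Step 2 once $\gamma^2T/k$ exceeds a large constant. ∎

### E.2 Proof of Theorem 4

**Step 1: The family.** Let $Z=\{0\}\cup\{\pm1\}^T$ and $d\equiv1/4$. The family consists of $\mathbf 1$ and the columns indexed by $(j,e,e')\in[T]\times\{\pm1\}^2$, with

$$
a(0)=\tfrac12,\qquad a(\sigma)=\tfrac12+\sqrt\eta\,e'+\eta\,e\,\sigma_j .
$$

Write $m=\mu(Z)$, $w=\mu(Z\setminus\{0\})$ and $v_j=\int_{Z\setminus\{0\}}\sigma_j\,d\mu$. The price of column $(j,e,e')$ is

$$m/2+\sqrt\eta\,we'+\eta\,ev_j,$$

and the parameters range over $0\le w\le m\le M$, $|v_j|\le w$. Dropping the last term gives the two-dimensional approximation. The columns $(j,1,1)$ are $M\eta$-shattered. Corollary 3, whose proof uses only Theorems 1 and 2, together with Theorem 3 gives $\mathrm{Reg}^{\rm kn}_T\asymp T\eta^2$.

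For the second claim, requests have independent uniform $r,e,e'$. The index $j$ is independent of these, with probabilities proportional to unknown weights $\omega_1,\dots,\omega_T$.

**Step 2: Two priors.** Let $\psi(x)$ be the expected absolute value of a sum of $\mathrm{Poisson}(x/2)$ independent signs. Since $0<\psi(x)\le\sqrt x$ for $x>0$, it is not a polynomial.

Put $L=\lceil1/\delta\rceil$. We can choose $L+2$ positive points, some on each side of 1, at which the divided difference of $\psi$ is non-zero. Take a mean-one distribution with full support on these points. Add and subtract a small multiple of the divided-difference coefficients. This gives mean-one distributions $\nu_0,\nu_1$ with equal first $L$ moments and

$$Y_0:=\mathbb E_{\nu_0}\psi<Y_1:=\mathbb E_{\nu_1}\psi.$$

Under prior $i$, the weights are i.i.d. from $\nu_i$.

**Step 3: Early requests do not distinguish the priors.** Put $t_0=\lfloor T^{1-\delta}\rfloor$ and $\tau=2T^{-\delta}$. Given the weights, draw independent counts $\mathrm{Poisson}(\tau\omega_j)$ and list the corresponding indices in random order. Given its length, this list is an i.i.d. sample. Its length exceeds $t_0$ with probability $1-o(1)$.

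Expand the Poisson probabilities in powers of $\omega_j$. The terms of degree at most $L$ agree under the two priors. So the two laws of one count differ in total variation by at most

$$\sum_{l>L}\frac{(2\tau\omega_{\max})^l}{l!}=O(\tau^{L+1}),$$

where $\omega_{\max}$ is the largest support point. Since $T\tau^{L+1}\to0$, the two laws of the first $t_0$ requests differ by $o(1)$.

**Step 4: The hindsight price.** Define

$$Y=\frac1T\sum_j\Big|\sum_{t:\,j_t=j}e_t\mathbf 1\{r_t>1/2\}\Big|\in[0,1].$$

Changing one request changes $Y$ by at most $2/T$. By bounded differences, Poisson approximation and the law of large numbers for the weights, $Y\to Y_i$ in probability under prior $i$.

We use the elementary inequality

$$
\big|(r-u-\Delta)^+-(r-u)^++\Delta\mathbf 1\{r>\tfrac12\}\big|\le|\Delta|\,\mathbf 1\{|r-\tfrac12|\le|u-\tfrac12|+|\Delta|\}
$$

with $u=m/2+\sqrt\eta\,we'$ and $\Delta=\eta ev_j$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-O(1/T)$ the empirical distribution of $(r,e')$ is accurate on intervals to $O(\sqrt{\log T/T})=o(\eta)$. On this event, minimize the hindsight dual objective over $v$ and divide by $T$. Uniformly in $(m,w)$, the result is

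$$
\frac m4+\frac14\sum_\pm\Big(\big(1-\tfrac m2\pm\sqrt\eta\,w\big)^+\Big)^2-\eta wY+O(\eta|m-1|)+o(\eta).
$$

As $\eta\to0$, the limit has its unique minimum at $m=1$. So every minimizer has $m=1+o(1)$. In that range the expression equals

$$
\frac38+\frac{(m-1)^2}8+\frac\eta2(w-Y)^2-\frac{\eta Y^2}2+o(\eta).\tag{11}
$$

The pair $(1,Y)$ is admissible, so every minimizer has $m=1+o(\sqrt\eta)$ and $w=Y+o(1)$. Under prior $i$, with probability $1-o(1)$, all requests with $e'=1$ thus have hindsight price

$$\tfrac12+\sqrt\eta\,(Y_i+o(1)).$$

The mass cap is inactive, so these are optimal dual prices for (1). Formula (11) also gives $\mathbb ER_T^*=3T/8-\Theta(T\eta)$. Accepting all rewards above $1/2$ is feasible in expectation and earns $3T/8$. This proves the statement about the fluid value.

**Step 5: The regret.** Let $f_t$ be the hindsight price of request $t$. Strong duality and feasibility give

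$$
R_T^*-\sum_tr_tx_t\ge\sum_t\big[(1-x_t)(r_t-f_t)^++x_t(f_t-r_t)^+\big].\tag{12}
$$

Put $\Delta_0=Y_1-Y_0$. Call $t\le t_0$ *ambiguous* if $e'_t=1$ and

$$(r_t-\tfrac12)/\sqrt\eta\in[Y_0+\Delta_0/3,\ Y_1-\Delta_0/3].$$

With probability $1-o(1)$, there are at least $t_0\sqrt\eta\,\Delta_0/7$ ambiguous requests. On the event of Step 4, each contributes to (12) at least $(1-x_t)\sqrt\eta\,\Delta_0/4$ under prior 0, and at least $x_t\sqrt\eta\,\Delta_0/4$ under prior 1.

Let $E$ be the event that $x_t$ averages at least $1/2$ over the ambiguous requests. It depends only on the first $t_0$ requests and the policy's own randomness. By Step 3, either $E$ has probability at least $1/3$ under prior 1, or its complement has probability at least $1/3$ under prior 0. In either case, some distribution in the support of that prior has regret at least $c\Delta_0^2t_0\eta$. ∎

## Appendix F. Proofs of Section 7

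**Proof of Corollary 1.** For the lower bound, use Theorem 3 with $\gamma=\sqrt{k_T/T}$ and $k=\lfloor k_T/C\rfloor$. The claim is trivial if $k<12$.

For the upper bound, take $\varepsilon=8\sqrt{(k_T+1)/T}$. If $\varepsilon>1$, the trivial bound $T$ suffices. Otherwise $\mathrm{fat}(\varepsilon/8)\le k_T$, and (F3) gives $K_n\lesssim n\varepsilon^2+(k_T+1)\log^2T$. Apply Theorem 1. ∎

**Proof of Corollary 2.** In Theorems 1 and 2, take $\varepsilon=n^{-1/(p+2)}$. Take $\alpha=1/n$ for $p\le2$ and $\alpha=n^{-1/p}$ for $p>2$. Summing over dyadic $n$ gives the upper bounds.

In the Hölder family, prices are $M$ times Hölder functions of $u$, together with one scalar for the column $\mathbf 1$. So $H(\varepsilon)=O(\varepsilon^{-p})$ by van der Vaart and Wellner (1996, Theorem 2.7.1). A grid of $k$ points is shattered at a margin of order $k^{-1/p}$. Thus $k_T=\Omega(T^{p/(p+2)})$, and Corollary 1 applies.

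For $p>2$, we embed the instances of Appendix E.2 with $\eta=cT^{-1/p}$ and $\delta$ small. Place the $2T$ columns with $e'=1$ on a grid in $[0,1/3]^D$, and the others on a grid in $[2/3,1]^D$. Each constraint of that instance varies by at most $2\eta$ within a grid, and by $o(1)$ between the grids. For small $c$, it is therefore Hölder on these points, and it extends to an element of $Z$.

Let $Z_0$ be the finite set of these extensions, and put $d(z)=1/4+\mathrm{dist}_\infty(z,Z_0)$. Every other constraint is implied by its nearest member of $Z_0$. So the feasible decisions are unchanged, and the lower bound of Theorem 4 carries over. ∎

**Proof of Corollary 3.** Put $\varepsilon=2\eta+2/T$. The claims are trivial if $\varepsilon>1$. Otherwise, the approximants lie in a bounded ball of a $q$-dimensional normed space, which is covered by $(CT)^q$ balls of radius $1/T$. Hence $H(\varepsilon)\lesssim q\log T$. Apply Theorem 1, and Theorem 2 with $\alpha=\varepsilon$. ∎

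**Proof of Corollary 4.** The price of the interval $[i,j]$ is $F(j)-F(i-1)$, where $F$ is non-decreasing with values in $[0,M]$. Rounding $F$ down to multiples of $\varepsilon/2$ on at most $2T^5$ endpoints leaves $T^{O(1/\varepsilon)}$ possibilities. So $H(\varepsilon)\lesssim\varepsilon^{-1}\log T$. Apply Theorem 2 with $\varepsilon=\min\{1,(\log T/n)^{1/3}\}$ and $\alpha=1/T$. Conversely, $k$ singleton intervals are shattered at margin $M/(2k)$, and the full interval is $\mathbf 1$. Corollary 1 gives the lower bound.

For VC dimension $V$, put $p=2V/(V+1)<2$. The closed convex hull of the constraint indicators and zero has $L_2(Q)$-entropy $O_V(\gamma^{-p})$, uniformly over probability measures $Q$ (van der Vaart and Wellner 1996, Theorems 2.6.4 and 2.6.9). A $\gamma$-shattered set of size $k$ yields $e^{ck}$ prices that are $c\gamma$-separated in $L_2$ of the uniform measure on that set. Thus $\mathrm{fat}(\gamma)=O_V(\gamma^{-p})$. By (F3) and Theorem 2, the regret is $\tilde O_V(T^{p/(p+2)})=\tilde O_V(T^{V/(2V+1)})$. ∎
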